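\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\algnewcommand{\Parameters}[1]{\item[\textbf{Parameters:}]{#1}}
\algnewcommand{\Init}[1]{\item[\textbf{Initialize:}]{#1}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Cost}{\mathrm{Cost}}

\title{Contextual Bandits With Evolving Observations:\\ An Optimal Reduction to Online Regression}
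\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with adversarial contexts and realizable losses, where the feedback on an action may be delayed, biased, and revised in every later round. We reduce this problem to ordinary online regression. With $K$ actions, $T$ rounds and a square-loss oracle of regret $M$, our algorithm has regret $\widetilde O(\sqrt{KMT})$ plus a term that measures the quality of the feedback, which it need not know. This term is optimal up to logarithmic factors for every delay sequence and for every rate at which the Euclidean norm of the bias decays. In particular, a delay of $d$ rounds costs $\widetilde O(dM)$, whereas the previous regression-based bound grows as $d\sqrt T$ and requires a stable oracle. For explicit finite classes, we determine the minimax regret, up to logarithmic factors, for every pattern of improving accuracy. Finally, we prove that permanent errors are harder for reductions. Once $M$ is at least logarithmic, every reduction with polynomially many oracle calls pays $\Omega(\sqrt{CT})$ for $C$ corrupted rounds and $\Omega(\min\{1,\epsilon\sqrt K\}T)$ for misspecification $\epsilon$, although the statistical prices are $C$ and $\epsilon T$.
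\end{abstract}

\section{Introduction}\label{sec:intro}
An advertiser rarely learns the value of an ad at once. A click arrives within seconds, a purchase days later, and perhaps a refund after that. Bar-On and Mansour \citep{baron2024} modeled such feedback by allowing the observed loss of every past action to be rewritten in every round. For non-stochastic bandits they proved a regret bound of $\widetilde O(\sqrt{KT+\Lambda})$, where $\Lambda$ adds up the errors of all observations over all rounds, and they asked what the right dependence on the accuracy is.

We take up this question for agents that act on contexts through a regression model, as advertising systems commonly do. If feedback is immediate and unbiased, SquareCB \citep{foster2020beyond} turns any online regression algorithm into a contextual bandit algorithm with optimal regret. Much less is known otherwise. For a constant delay $d$, the reduction of Levy, Erez, Cohen and Mansour \citep{levy2025} pays a term of order $d\sqrt T$, under a stability assumption on the regression algorithm. For $C$ corrupted rounds, the reduction of Foster, Gentile, Mohri and Zimmert \citep{foster2020adapting} pays a term of order $\sqrt{CT}$. We show that the factor $\sqrt T$ can be removed in the first case and cannot be removed in the second, and we determine what happens when errors fade gradually.

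\paragraph{Evolving feedback with contexts}
Let $K\ge2$ and $T\ge3$. Let $\F$ be a class of functions $f:\mathcal X\times[K]\to[0,1]$ that contains an unknown $f^*$, and write $f(x)$ for the vector $(f(x,a))_{a\in[K]}$. In round $\tau$ the adversary chooses a context $x_\tau$ and a joint distribution for the true loss $\ell_\tau\in[0,1]^K$ and its later versions $\ell_\tau^{(\tau)},\dots,\ell_\tau^{(T)}\in[0,1]^K$. These choices may depend on the history $\mathcal H_{\tau-1}$ of everything drawn in earlier rounds, whether or not the agent has seen it. The agent sees $x_\tau$ and draws an action $a_\tau$. The vectors are drawn in the same round, independently of the agent's draw. Writing $\E_\tau$ for expectation given $\mathcal H_{\tau-1}$ and the adversary's choices, we assume $\E_\tau[\ell_\tau]=f^*(x_\tau)$.

At the end of round $t$, the agent observes $\ell^{(t)}_{\tau,a_\tau}$ for every $\tau$ with $\tau+d_\tau\le t$, where $d_1,\dots,d_T\ge0$ are fixed integer delays. Its regret is
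\[
R(T)\triangleq\E\left[\sum_{t=1}^T\Big(f^*(x_t,a_t)-\min_{a\in[K]}f^*(x_t,a)\Big)\right].
\]

\paragraph{Feedback accuracy}
We restrict only the \emph{bias} of an observation. Let $\eps_\tau^{(t)}$ be fixed numbers such that, almost surely,
\[
\big\|b_\tau^{(t)}\big\|\le\eps_\tau^{(t)},\qquad\text{where}\quad b_\tau^{(t)}\triangleq\E_\tau\big[\ell_\tau^{(t)}\big]-f^*(x_\tau).
\]
Each result specifies the norm. The array $\eps$ is \emph{monotone} if $\eps_\tau^{(t)}$ is nonincreasing in $t$. It is a \emph{profile} if, in addition, $\eps_\tau^{(t)}=\eps(t-\tau)$ depends only on the age of the observation. Our algorithms know neither the delays nor the array.

Let the integer $M\ge1$ be the complexity of $\F$, specified below. For a nonnegative array $\kappa$ and an integer $n\ge0$, define
\begin{equation}\label{eq:Q}
Q_\kappa(n)\triangleq\max_{\mathcal I}\ \sum_{I\in\mathcal I}\ \sum_{\tau\in I:\ \tau\le\max I-n}\kappa_\tau^{(\max I)},
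\end{equation}
where $\mathcal I$ ranges over families of at most $M$ disjoint intervals in $[T]$. Our two main accuracy terms are
\[
P\triangleq Q_\kappa(0)\ \text{ for }\kappa_\tau^{(t)}=\one[\tau+d_\tau>t],
\qquad
\Gamma\triangleq Q_\kappa(0)\ \text{ for }\kappa_\tau^{(t)}=\min\big\{1,\eps_\tau^{(t)}\big\}.
\]
They measure the feedback that is missing or wrong at the $M$ worst checkpoints, counting each round at most once. By comparison, $\Lambda$ inspects the feedback at all $T$ times.

\paragraph{Regression oracles}
An \emph{oracle with regret $M$} is a deterministic online regression algorithm. Given a history $H$ of triples $(x_i,a_i,y_i)$ and a pair $(x,a)$, it returns a prediction $\Or(H,x,a)$. On every sequence of at most $T$ triples with labels $y_i\in[-1,2]$, its successive predictions $\hat y_i$ satisfy
\begin{equation}\label{eq:oracle}
\sum_i(\hat y_i-y_i)^2-\sum_i\big(f(x_i,a_i)-y_i\big)^2\le M\qquad\text{for all }f\in\F.
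\end{equation}
This is the worst-case guarantee used in \citep{foster2020beyond,foster2020adapting}, except that the labels may leave the range of $\F$. For the usual oracles the wider range affects only constants: $M=O(\log|\F|)$ for finite classes, and $M=O(m\log T)$ for bounded linear classes in dimension $m$ \citep{vovk2001}. A \emph{reduction} is an agent that accesses $\F$ only by evaluating $\Or$ on histories of its choice. When a finite class is given explicitly, we instead take $M\ge\log_2|\F|$.

\subsection{Contributions and outline}
\paragraph{Reduction to regression}
Section \ref{sec:scheme} gives a general scheme for learning from evolving observations, and Section \ref{sec:oracle} implements it with an arbitrary oracle. For any delays and any profile in Euclidean norm, the regret is
\[
O\left(\big(\sqrt{KMT}+P+\Gamma\big)\log^2T\right).
\]
The algorithm makes polynomially many oracle calls and changes its policy $O(M\log^2T)$ times. With total delay $D$, we have $P\le\min\{Md_{\max},\sqrt{2MD}\}$. Up to logarithmic factors, this closes the $\sqrt{d_{\max}}$ gap left in \citep{levy2025}, without their assumptions of stability and first-in-first-out arrivals. The main step is a deterministic conversion of any oracle into a predictor that needs only $O(M)$ corrections.

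\paragraph{Finite classes}
In Section \ref{sec:finite} we obtain the same bound for an explicit finite class and \emph{every} array, with the bias measured in the maximum norm.

\paragraph{Lower bounds}
Section \ref{sec:lower} shows that $P+\Gamma$ is necessary for each delay sequence and each monotone array. It also shows that no efficient reduction can have the full guarantee of Section \ref{sec:finite}. The table lists the resulting additive terms. Each entry is tight up to logarithmic factors when $c\log(KT)\le M\le T/K$, for a constant $c$ that depends on the polynomial bounding the number of calls. Sums run over $0\le i<\lfloor T/M\rfloor$.

\begin{center}
\begin{tabular}{lll}
\toprule
Feedback & Explicit class & Efficient reduction\\
\midrule
Any delay sequence & $P$ & $P$\\
Profile in $\|\cdot\|_2$ & $M\sum_i\min\{1,\eps(i)\}$ & $M\sum_i\min\{1,\eps(i)\}$\\
Profile in $\|\cdot\|_\infty$ & $M\sum_i\min\{1,\eps(i)\}$ & $M\sum_i\min\{1,\sqrt K\eps(i)\}$\\
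$C$ corrupted rounds, $K=2$ & $C$ & $\sqrt{CT}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Applications}
Section \ref{sec:apps} specializes the bounds to delayed, optimistic, composite and corrupted feedback. The appendix contains all proofs not given in the main text.

\subsection{Additional related works}
With non-stochastic losses, a constant delay costs order $\sqrt{dT}$ \citep{cesa2016,zimmert2020}, and hints can lower this cost \citep{flaspohler2021}. Delay was known to be additive for stochastic bandits \citep{joulani2013}, for i.i.d.\ contexts \citep{dudik2011}, and for generalized linear models \citep{howson2023}.

The closest work is \citep{levy2025}, which treats general classes and adversarial contexts. It obtains regret $O(\sqrt{KMT}+\sqrt{d_{\max}D\beta})$ from an oracle with stability parameter $\beta$. It also proves that an oracle which is only promised to be accurate on realizable data does not suffice. That lower bound does not apply here, since we assume Eq.~\eqref{eq:oracle} and use it on labels of our own making.

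The term $\epsilon\sqrt KT$ for misspecification appears in \citep{foster2020beyond,foster2020adapting}. A related lower bound is known for average misspecification and a restricted family of policies \citep{krishnamurthy2021}. Amortila, Cao and Krishnamurthy \citep{amortila2024} show that least squares amplifies uniform misspecification, avoid this with an inefficient estimator, and ask about the computational cost of doing so.

Several of our ingredients have earlier sources. Nested action sets come from \citep{auer2002using}, and subsampled layers were used against corruption in \citep{lykouris2018}. Rare policy updates appear for linear bandits in \citep{abbasi2011}, and delay is related to movement costs in \citep{ryabchenko2026}. Our first student is an oracle analogue of Littlestone's optimal algorithm \citep{littlestone1988}. It derandomizes the random-label argument behind lower bounds for online regression \citep{rakhlin2014}. Running a predictor on synthetic labels to reveal its uncertainty also underlies martingale posteriors \citep{fong2023}. Section \ref{sec:finite} combines weighted majority \citep{littlestone1994} with defensive forecasting \citep{vovk2005}, and ignores small disagreements as in \citep{amortila2024}. The lower bound for reductions uses moment matching, as statistical query lower bounds do \citep{diakonikolas2017}.

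\section{Evolving Teacher--Student}\label{sec:scheme}
An online regression algorithm is accurate only if it receives each label before its next prediction. With evolving feedback we can therefore run it only in hindsight. We use such a hindsight learner as a \emph{teacher}. Its job is to provide nearly noiseless corrections to a \emph{student}, which makes the actual predictions and is rarely corrected. The quality of the feedback then matters only at the few times when a correction occurs.

\paragraph{The prediction task}
In round $\tau$, a nonempty set $A_\tau\subseteq[K]$ and weights $\mu_\tau(a)\ge0$ on $A_\tau$, with sum at most one, are determined before the agent randomizes. With probability $\mu_\tau(a)$, the round is \emph{sampled} and action $a$ is played. The task uses observations from sampled rounds only. The \emph{item} $z_\tau$ consists of $x_\tau$, $A_\tau$, and the sampled action if there is one. A prediction $g\in[0,1]^{A_\tau}$ has an unobserved cost $c_\tau(g)\in[0,1]$.

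The student and the teacher are deterministic. The student maps $(x,A)$ to a prediction $g$, and its state changes only when it is \emph{corrected} with an item and a guess. The teacher reads items one at a time, issuing a guess $h$ on each before seeing its observation. We use two nonnegative quantities: a disagreement $\dis(z,g,h)$, which the agent can compute, and an error $\err(z,h)$, which depends on $f^*$.

\paragraph{Replays}
Take a student and a teacher whose states are determined by $\mathcal H_{r-1}$. In the \emph{replay} $(r,t,n)$, a copy of the teacher reads, in order, the items of the rounds
\[
S(r,t,n)\triangleq\{\tau:\ r\le\tau\le t-n,\ \tau+d_\tau\le t\},
\]
using the observations available at time $t$. The student stays fixed. Let $\Dis$, $\Err$ and $\Cost$ be the sums over these rounds of the disagreement, the teacher's error and the student's cost.

Algorithm \ref{alg:ts} corrects the student when a replay disagrees with it substantially. The agent does not know how old an observation must be to be reliable, so it keeps one teacher for each cutoff $n_k$. If too many corrections occur, it stops listening to the smallest remaining cutoff.

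\begin{algorithm}
\caption{\label{alg:ts} Evolving Teacher--Student}
\begin{algorithmic}[1]
\Parameters{$\gamma\ge1$; $M,T\in\mathbb N$; a sufficiently large absolute constant $\theta$.}
\Init{$L\gets\lceil\log_2T\rceil$; $n_k\gets2^k\lceil\gamma\ln T\rceil$; a fresh student; fresh teachers $0,\dots,L$; $r\gets1$; $p\gets0$.}
\For{$t=1$ \textbf{to} $T$}
\State Output the student's prediction $g_t$. Receive $z_t$ and the observations of time $t$.
\State For every $k$, run the replay $(r,t,n_k)$ of teacher $k$.
\If{$\Dis>\theta n_k$ in the replay of some teacher $k\ge p$}
\State For the smallest such $k$, draw a round of its replay with probability $\dis/\Dis$.
\State Correct the student with the item and the guess of that round.
\State Draw $t'$ uniformly from $\{t-1,t\}$.
\State Move every teacher $k$ to the final state of its replay $(r,t',n_k)$. Set $r\gets t+1$.
\If{the student has been corrected $16M$ times}
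\State Replace the student and all teachers with fresh ones. Set $p\gets p+1$.
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The draw of $t'$ resolves a conflict. The replay at time $t$ supplies the correction, while the replay at time $t-1$ certifies the student's earlier predictions. A teacher can continue from only one of them. Choosing at random lets its guarantee bound the expected errors of both.

\paragraph{From predictions to actions}
Algorithm \ref{alg:layers} runs one copy of Algorithm \ref{alg:ts} for each precision $\delta_j=2^{-j}$. Its exploration rate is $\zeta\triangleq\sqrt{KM/T}\,\ln T$. If $\zeta>1/4$, its claimed bounds already follow from $R(T)\le T$, and it may play arbitrarily. We therefore assume $\zeta\le1/4$, which implies $T\ge32M$.

\begin{algorithm}
\caption{\label{alg:layers} Layered exploration}
\begin{algorithmic}[1]
\Parameters{$K,M,T\in\mathbb N$.}
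\Init{$J\gets\lfloor\log_2(1/(2\zeta))\rfloor$; for $j\in[J]$, $q_j\gets2^j\zeta/K$ and a copy of Algorithm \ref{alg:ts} with $\gamma_j=1/(q_j\delta_j^2)$.}
\For{$t=1$ \textbf{to} $T$}
\State Observe $x_t$ and set $A_{t,1}\gets[K]$.
\For{$j=1$ \textbf{to} $J$}
\State Get the prediction $g_{t,j}$ of copy $j$ for $(x_t,A_{t,j})$.
\State Set $A_{t,j+1}\gets\{a\in A_{t,j}:\ g_{t,j}(a)\le\min_{a'\in A_{t,j}}g_{t,j}(a')+8\delta_j\}$.
\EndFor
\State Draw at most one pair from $[J]\times[K]$, where $(j,a)$ has probability $q_j$.
\State If $(j,a)$ was drawn and $a\in A_{t,j}$, play $a$. The round is then sampled for copy $j$ only.
\State Otherwise, play the first action of $A_{t,J+1}$.
\State Pass to every copy its item and the current observations of its sampled rounds.
\EndFor
\end{algorithmic}
\end{algorithm}

The probabilities are valid since $\sum_jKq_j\le2^{J+1}\zeta\le1$. Copy $j$ faces the prediction task with $\mu_t(a)=q_j$ on $A_{t,j}$.

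\subsection{Analysis}
We call a teacher and a student \emph{admissible} for a fixed nonnegative array $\kappa$ if the following conditions hold with an absolute constant $c_0$. In the last two, $Z\ge0$ is a random variable attached to the replay that satisfies $\E[e^Z\mid\mathcal H_{r-1}]\le3$.
\begin{itemize}
\item[(A1)] If a fresh student is corrected $16M$ times, each time with $\dis>0$, then the ratios $\err/\dis$ of these corrections sum to at least $M/c_0$.
\item[(A2)] There is a potential $\Phi$ on the teacher's states that is zero initially and at most $c_0\gamma M$ after any sequence of at most $T$ items. Every replay $(r,t,n)$ satisfies
\[
\Err\le\Phi_{\rm end}-\Phi_{\rm start}+c_0\sum_{\tau\in S(r,t,n)}\kappa_\tau^{(t)}+c_0\gamma Z.
\]
\item[(A3)] Every replay satisfies $\Cost\le c_0(\Dis+\Err+\gamma Z)$.
\end{itemize}

These conditions control the total cost of the predictions.
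\begin{restatable}{lemma}{lemmeta}\label{lem:meta}
With a teacher and a student that are admissible for $\kappa$, Algorithm \ref{alg:ts} makes $O(M\log T)$ corrections and satisfies
\[
\E\left[\sum_{t=1}^Tc_t(g_t)\right]=O\left(\Big(\gamma M\log T+P+\min_{n\ge0}\{Mn+Q_\kappa(n)\}\Big)\log T\right).
\]
\end{restatable}

Write $\|v\|_A=\max_{a\in A}|v_a|$. Copy $j$ makes a \emph{mistake} in round $t$ if $\|g_{t,j}-f^*(x_t)\|_{A_{t,j}}>4\delta_j$. Mistakes at fine precision are cheap:
\begin{restatable}{lemma}{lemlayers}\label{lem:layers}
If $m_j$ is the expected number of mistakes of copy $j$, then Algorithm \ref{alg:layers} satisfies
\[
R(T)\le32(J+2)\zeta T+32\sum_{j=1}^J\delta_jm_j.
\]
\end{restatable}

Suppose that the teacher and student of copy $j$ are admissible for $\kappa_j$, and that every mistake has cost one. We have $m_j\le T$, $J=O(\log T)$ and $\delta_j\gamma_jM=KM/\zeta$. The two lemmas therefore give
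\begin{equation}\label{eq:master}
R(T)=O\left(\Big(\sqrt{KMT}+P+\max_{j\in[J]}\delta_j\min\Big\{T,\ \min_{n\ge0}\{Mn+Q_{\kappa_j}(n)\}\Big\}\Big)\log^2T\right).
\end{equation}
The map from contexts to action distributions changes only after a correction, and so it changes $O(M\log^2T)$ times.

\section{Evolving Regression}\label{sec:oracle}
We now build a teacher and a student from an oracle with regret $M$. Let $N=\lfloor\sqrt{T/(32M)}\rfloor\ge1$. All guesses and predictions lie on the grid $G=\{0,1/N,\dots,1\}$.

\paragraph{The teacher}
The teacher runs the oracle on the sampled rounds it reads. Its guess $h$ is the oracle's prediction, clipped to $[0,1]$ and rounded to the nearest point of $G$. For an item with sampled action $a$, set
\[
\dis=\gamma\big(g(a)-h\big)^2,\qquad\err=\gamma\big(h-f^*(x,a)\big)^2.
\]
Both are zero on unsampled items. The cost is
\[
c_\tau(g)=\min\{1,\gamma\rho_\tau(g)\},\qquad\text{where}\quad\rho_\tau(g)\triangleq\sum_{a\in A_\tau}\mu_\tau(a)\big(g(a)-f^*(x_\tau,a)\big)^2.
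\]

\paragraph{The student}
The student's state is a separate oracle history $H$, initially empty. It is not enough to append the correct value after an error of size $\Delta$. This uses up only $\Delta^2$ of the oracle's regret, and so allows $M/\Delta^2$ corrections. We instead search for a sequence of synthetic labels that uses up a constant amount.

Fix $(x,a)$ and two grid values $w-\Delta<w+\Delta$. Their \emph{duel}, of \emph{width} $\Delta$, extends a copy of $H$ by repeated examples at $(x,a)$. Start with $s_0=0$. In step $i$, get the oracle's prediction $\hat y_i$, set
\begin{equation}\label{eq:duel}
\sigma_i=\begin{cases}+1&\text{if }\hat y_i-w\le2\Delta^2s_{i-1},\\-1&\text{otherwise,}\end{cases}
\qquad s_i=s_{i-1}+\sigma_i,
\end{equation}
and append the label $w+\sigma_i\in[-1,2]$. Stop at the first step $m$ with $\Delta|s_m|\ge1/4$ or $m\Delta^2\ge1/4$. The \emph{loser} is $w+\Delta$ if $s_m\ge0$, and $w-\Delta$ otherwise. We will show that these labels force regret at least $1/4$ against the loser. The student can thus afford not to predict the loser: if that value is right, it has a way to make progress.

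To predict at $(x,a)$, the student runs the duels of all pairs in $G$. Let $\Delta(v)$ be the largest width of a duel lost by $v$, or zero if $v$ loses none. The prediction $g(a)$ is a minimizer of $\Delta(v)$ over $G$. When corrected at $(x,a)$ with a guess $h\ne g(a)$, the student appends to $H$ the examples of a widest duel lost by $h$. All ties are broken by a fixed rule.

\subsection{Analysis}
A correction makes constant progress even if the guess is only approximately right.
\begin{restatable}{lemma}{lemduel}\label{lem:duel}
Every $h\in G\setminus\{g(a)\}$ loses some duel. A correction with $h$ appends at most $2N^2$ examples, and for every real $f$ they satisfy
\[
\sum_i\Big((\hat y_i-y_i)^2-(f-y_i)^2\Big)\ge\frac18-52\,\frac{(h-f)^2}{(h-g(a))^2}.
\]
\end{restatable}

Together with Eq.~\eqref{eq:oracle}, this gives (A1). The other two conditions follow from exponential moment bounds.
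\begin{restatable}{lemma}{lemoraclepair}\label{lem:oracle-pair}
This teacher and student are admissible for any fixed array $\kappa$ that satisfies $\kappa_\tau^{(t)}\ge\gamma\sum_{a\in A_\tau}\mu_\tau(a)\big(b^{(t)}_{\tau,a}\big)^2$ almost surely.
\end{restatable}

In copy $j$ we have $\gamma_j\mu_\tau(a)=\delta_j^{-2}$. Every mistake therefore has cost one, and for biases bounded in Euclidean norm we can take $\kappa_j=\eps^2/\delta_j^2$. One prediction at a pair $(x,a)$ takes $O(\sum_{i=1}^NN\cdot N^2/i^2)=O(N^3)$ calls, and one replay takes at most $T$. Eq.~\eqref{eq:master} now yields our main theorem.

\begin{theorem}\label{thm:oracle}
Suppose $\|b_\tau^{(t)}\|_2\le\eps_\tau^{(t)}$. Given any oracle with regret $M$, Algorithm \ref{alg:layers} with the teacher and student of this section satisfies
\[
R(T)=O\left(\big(\sqrt{KMT}+P+\Gamma_2\big)\log^2T\right),
\]
where
\[
\Gamma_2\triangleq\sup_{0<\delta\le1}\min\left\{\delta T,\ \min_{n\ge0}\Big\{\delta Mn+\frac{Q_{\eps^2}(n)}{\delta}\Big\}\right\}.
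\]
It makes $\widetilde O(KT^{3/2})$ oracle calls per round and changes its policy $O(M\log^2T)$ times.
\end{theorem}

The next lemma evaluates the accuracy terms.
\begin{restatable}{lemma}{lemterms}\label{lem:terms}
Let $M\le T$.
\begin{itemize}
\item[(a)] For a profile, let $\lambda=\sum_{0\le i<\lfloor T/M\rfloor}\min\{1,\eps(i)\}$. Then $M\lambda\le\Gamma\le3M\lambda$ and $\Gamma_2\le5M\lambda$.
\item[(b)] For a monotone array, $\Gamma_2\le2\sqrt{M\Lambda_2}$, where $\Lambda_2=\sum_t\sum_{\tau\le t}\big(\eps_\tau^{(t)}\big)^2$.
\item[(c)] If $\eps_\tau^{(t)}\le e_\tau$ for all $t$, then $\Gamma_2\le\sqrt{T\sum_\tau e_\tau^2}$.
\item[(d)] With $D=\sum_\tau d_\tau$ and $d_{\max}=\max_\tau d_\tau$, we have $P\le\min\{Md_{\max},\sqrt{2MD}\}$.
\end{itemize}
\end{restatable}

\begin{corollary}\label{cor:profile}
For any delays and any profile in Euclidean norm, the reduction of Theorem \ref{thm:oracle} satisfies $R(T)=O\big((\sqrt{KMT}+P+\Gamma)\log^2T\big)$.
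\end{corollary}

\section{Evolving Weighted Majority}\label{sec:finite}
If $\F$ is given explicitly and $|\F|\le2^M$, we can replace the square loss by one that ignores small errors. This makes the dependence on the bias linear. Consider one copy in Algorithm \ref{alg:layers}, with parameters $\delta$, $q$ and $\gamma=1/(q\delta^2)$. Guesses are now vectors $h\in[0,1]^A$, and on every item we set
\[
\dis=\one[\|g-h\|_A>3\delta],\qquad\err=\one[\|h-f^*(x)\|_A>\delta],\qquad c(g)=\one[\|g-f^*(x)\|_A>4\delta].
\]

\paragraph{The teacher}
The teacher keeps weights $w_f$ on $\F$, all initially one. Define the convex functions $\phi_f(h)=\max\{0,\|h-f(x)\|_A-\delta\}$. The guess $h$ minimizes $\sum_fw_f\phi_f$ over $\mathbb R^A$. Clipping to $[0,1]^A$ increases no $\phi_f$, so we can choose $h$ in this cube. By optimality, there are subgradients $\beta_f\in\partial\phi_f(h)$ with $\sum_fw_f\beta_f=0$. Both $h$ and the $\beta_f$ are chosen without using the sampled action. If action $a$ was sampled and its observation is $y$, the teacher updates
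\[
w_f\gets w_f\Big(1+\frac\delta4\beta_{f,a}(h_a-y)\Big).
\]
The weights stay positive, and their sum stays equal to $|\F|$.

\paragraph{The student}
The student keeps its own weights on $\F$, also initially one. Among the restrictions to $A$ of the vectors $f(x)$, it predicts one, $g$, that maximizes the weight of $\{f:\|f(x)-g\|_A\le2\delta\}$. When corrected with $h$, it halves the weight of every $f$ with $\|f(x)-h\|_A>\delta$.

\subsection{Analysis}
\begin{restatable}{lemma}{lemfinitepair}\label{lem:finite-pair}
If $\|b_\tau^{(t)}\|_\infty\le\eps_\tau^{(t)}$, this teacher and student are admissible for $\kappa=\min\{1,\eps\}/\delta$.
\end{restatable}

Taking $n=0$ in Eq.~\eqref{eq:master} gives the following.
\begin{theorem}\label{thm:finite}
Suppose $|\F|\le2^M$ and $\|b_\tau^{(t)}\|_\infty\le\eps_\tau^{(t)}$. For any delays and any array, Algorithm \ref{alg:layers} with the teacher and student of this section satisfies
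\[
R(T)=O\left(\big(\sqrt{KMT}+P+\Gamma\big)\log^2T\right).
\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}
\subsection{Arbitrary agents}
The terms $P$ and $\Gamma$ are needed because the adversary can hide one bit of $f^*$ in each interval of Eq.~\eqref{eq:Q}. The remaining term is the known bound for exact feedback \citep{agarwal2012}.
\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Let $M\ge\log_2K$. For every delay sequence and every monotone array there is a class with $|\F|\le2^M$ on which every agent has worst-case regret
\[
\Omega\left(\min\big\{T,\sqrt{KMT/\log K}\big\}+P+\Gamma\right).
\]
This holds for both norms, even if the agent knows the class, the delays and the array.
\end{restatable}

Such a class has an oracle with regret $O(M)$ \citep{vovk2001}. Also, multiplying $M$ by an integer $c$ multiplies $P$ and $\Gamma$ by at most $c$. Theorem \ref{thm:lower} therefore matches both Corollary \ref{cor:profile} and Theorem \ref{thm:finite} up to logarithmic factors.

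\subsection{Reductions}
Theorem \ref{thm:oracle} is weaker than Theorem \ref{thm:finite} in two ways. It pays more for errors scattered over time, and it uses the Euclidean norm across actions. Both losses are unavoidable.
\begin{restatable}{theorem}{thmblackbox}\label{thm:black-box}
Consider a randomized reduction that makes at most $U\ge1$ oracle calls in total and has unlimited computation otherwise. Let $M_0=4+16\ln(16UT)$. In each case below there are a class, an oracle with regret $M$ for it, and an instance without delays that has the stated properties.
\begin{itemize}
\item[(a)] Let $K=2$, $M\ge M_0$ and $1\le C\le T$. The observations equal the true losses for all but at most $C$ rounds, and $R(T)=\Omega(\sqrt{CT})$.
\item[(b)] Let $\eps$ be a profile, and let $m,n$ be positive integers with $mn\le T$ and $mM_0\le M$. The biases obey $\eps$ in the maximum norm, and $R(T)=\Omega\big(mn\min\{1,\sqrt K\eps(n-1)\}\big)$.
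\end{itemize}
\end{restatable}

To obtain the third row of the table, take $m=\lfloor M/M_0\rfloor$ and maximize over $n\le\lfloor T/M\rfloor$. For $u_i=\min\{1,\sqrt K\eps(i)\}$, we have $\sum_{i<\lfloor T/M\rfloor}u_i\le(1+\ln T)\max_nnu_{n-1}$. The matching upper bound is Corollary \ref{cor:profile} applied to the profile $\sqrt K\eps$.

The idea of the proof is to make each observation uninformative about the first two moments of the corresponding value of $f^*$. The square loss is quadratic in that value, and the next lemma implies that the agent cannot find labels that single out $f^*$. An oracle can then keep its guarantee without revealing anything.
\begin{restatable}{lemma}{lemhiding}\label{lem:hiding}
Let $s$ have a symmetric distribution $\nu$ with finite support and smallest atom $\nu_{\min}$. Let $\xi$ be an odd function with $|\xi|\le1/3$, $\E[s\xi(s)]=0$ and $\E[\xi(s)^2]\le\nu_{\min}/36$. For every polynomial $\psi$ of degree at most two and every $\sigma\in\{-1,1\}$,
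\[
\E\left[(1+\sigma\xi(s))e^{\psi(s)/2}\right]\le\left(\E\big[e^{\psi(s)}\big]\right)^{1/2}.
\]
\end{restatable}

\section{Applications}\label{sec:apps}
Throughout this section we assume an oracle with regret $M\le T/32$.

\subsection{Delayed feedback}
If the observations are unbiased once they arrive, then $\Gamma_2=0$, and Lemma \ref{lem:terms}(d) applies.
\begin{corollary}
For arbitrary unknown delays and unbiased observations, the reduction of Theorem \ref{thm:oracle} has regret
\[
\widetilde O\left(\sqrt{KMT}+\min\big\{Md_{\max},\sqrt{MD}\big\}\right).
\]
\end{corollary}
For a finite class, this gives the rate $\sqrt{KT\log|\F|}+\sqrt{D\log|\F|}$ sought in \citep{levy2025}, up to logarithmic factors. For a constant delay $d$, it improves their delay term from $d\sqrt{T\log|\F|}$ to $\widetilde O(d\log|\F|)$.

The same additive term suffices for structured action sets. Following \citep{foster2020beyond,foster2021}, define
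\[
\mathrm{dec}_\gamma\triangleq\sup_{x\in\mathcal X,\ g\in[0,1]^K}\ \min_{\mu}\ \sup_{f\in\F}\ \E_{a\sim\mu}\Big[f(x,a)-\min_{a'}f(x,a')-\gamma\big(g(a)-f(x,a)\big)^2\Big],
\]
where $\mu$ ranges over distributions on $[K]$. Choosing $g=f(x)$ shows that $\mathrm{dec}_\gamma\ge0$. Run a single copy of Algorithm \ref{alg:ts} with $A_t=[K]$, and sample from the minimizing $\mu_t$ for $(x_t,g_t)$. The conditional regret of round $t$ is at most $\min\{1,\mathrm{dec}_\gamma+\gamma\rho_t(g_t)\}\le\mathrm{dec}_\gamma+c_t(g_t)$. Lemmas \ref{lem:meta} and \ref{lem:oracle-pair} then give:
\begin{corollary}
For arbitrary unknown delays, unbiased observations and any $\gamma\ge1$, this agent has regret at most $T\,\mathrm{dec}_\gamma+O(\gamma M\log^2T+P\log T)$.
\end{corollary}

\subsection{Optimistic delayed feedback}
Suppose the agent immediately observes a proxy whose bias has Euclidean norm at most $\epsilon\le1$, and the true loss replaces it after $d$ rounds. This is the profile $\eps(i)=\epsilon\,\one[i<d]$.
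\begin{corollary}
Without knowing $\epsilon$ or $d$, the reduction of Theorem \ref{thm:oracle} has regret
\[
\widetilde O\left(\sqrt{KMT}+\epsilon\min\{T,Md\}\right).
\]
\end{corollary}

\subsection{Composite delayed feedback}
Suppose each loss is revealed in parts that are attributed to their round, and the observation is the sum received so far. The arrival times may depend on the loss, and the agent need not know whether more is to come. This covers conversions with heavy-tailed delays, studied without contexts in \citep{manegueu2020}.
\begin{corollary}
Fix $\alpha\in(0,1)$. If the expected unrevealed loss vector at age $i$ has Euclidean norm at most $(i+1)^{-\alpha}$, then the reduction of Theorem \ref{thm:oracle} has regret
\[
\widetilde O\left(\sqrt{KMT}+M^\alpha T^{1-\alpha}\right).
\]
For $\alpha\ge1/2$, this is the rate of immediate feedback.
\end{corollary}

\subsection{Corrupted feedback}
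Permanent errors include both corruption and misspecification. Lemma \ref{lem:terms}(c) and Theorem \ref{thm:black-box}, with $m=1$ and $n=T$ in part (b), give the following.
\begin{corollary}
Suppose there are no delays. The reduction of Theorem \ref{thm:oracle} has regret $\widetilde O(\sqrt{KMT}+\sqrt{KCT})$ with $C$ corrupted rounds. It has regret $\widetilde O(\sqrt{KMT}+\epsilon\sqrt KT)$ if all biases are at most $\epsilon\le1/\sqrt K$ in the maximum norm. Any reduction with $U\le e^{(M-4)/16}/(16T)$ calls has worst-case regret $\Omega(\sqrt{CT})$ in the first case, already for $K=2$, and $\Omega(\epsilon\sqrt KT)$ in the second.
\end{corollary}
These upper bounds are of the order already obtained in \citep{foster2020beyond,foster2020adapting}. The lower bounds show that efficient reductions cannot improve the dependence on $C$ and $T$ in the first, or the misspecification term in the second.

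\section{Discussion}
Online regression is enough to handle delayed and fading errors optimally, even though the oracle expects each label at once. It is not enough to handle scattered permanent errors optimally. An efficient algorithm with an additive corruption term must use more about the class than the guarantee in Eq.~\eqref{eq:oracle}. Theorem \ref{thm:black-box} is a statement about black-box access, and it does not exclude such algorithms for particular classes.

Our results rely on realizability. They do not settle the question of \citep{baron2024} for fully non-stochastic losses, where delay has a larger price. Two further questions remain in our model. The first is the optimal regret of efficient reductions for arrays that are not profiles. The second is whether the guarantee of Theorem \ref{thm:oracle} is possible with $\widetilde O(K)$ oracle calls per round.

\begin{thebibliography}{99}\small
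\bibitem{abbasi2011} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.
\bibitem{agarwal2012} A. Agarwal, M. Dud\'ik, S. Kale, J. Langford, and R. E. Schapire. Contextual bandit learning with predictable rewards. In \emph{AISTATS}, 2012.
\bibitem{amortila2024} P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In \emph{COLT}, 2024.
\bibitem{auer2002using} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem{auer2002} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem{baron2024} Y. Bar-On and Y. Mansour. Non-stochastic bandits with evolving observations. arXiv:2405.16843, 2024.
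\bibitem{cesa2016} N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. In \emph{COLT}, 2016.
\bibitem{diakonikolas2017} I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem{dudik2011} M. Dud\'ik, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang. Efficient optimal learning for contextual bandits. In \emph{UAI}, 2011.
\bibitem{flaspohler2021} G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey. Online learning with optimism and delay. In \emph{ICML}, 2021.
\bibitem{fong2023} E. Fong, C. Holmes, and S. G. Walker. Martingale posterior distributions. \emph{Journal of the Royal Statistical Society, Series B}, 85(5), 2023.
\bibitem{foster2020adapting} D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In \emph{NeurIPS}, 2020. arXiv:2107.05745.
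\bibitem{foster2021} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{foster2020beyond} D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.
\bibitem{howson2023} B. Howson, C. Pike-Burke, and S. Filippi. Delayed feedback in generalised linear bandits revisited. In \emph{AISTATS}, 2023.
\bibitem{joulani2013} P. Joulani, A. Gy\"orgy, and C. Szepesv\'ari. Online learning under delayed feedback. In \emph{ICML}, 2013.
\bibitem{krishnamurthy2021} S. K. Krishnamurthy, V. Hadad, and S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. In \emph{ICML}, 2021.
\bibitem{levy2025} O. Levy, L. Erez, A. Cohen, and Y. Mansour. Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. In \emph{NeurIPS}, 2025. arXiv:2510.09127.
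\bibitem{littlestone1988} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{littlestone1994} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2), 1994.
\bibitem{lykouris2018} T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In \emph{STOC}, 2018.
\bibitem{manegueu2020} A. G. Manegueu, C. Vernade, A. Carpentier, and M. Valko. Stochastic bandits with arm-dependent delays. In \emph{ICML}, 2020.
\bibitem{rakhlin2014} A. Rakhlin and K. Sridharan. Online non-parametric regression. In \emph{COLT}, 2014.
\bibitem{ryabchenko2026} A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
\bibitem{vovk2001} V. Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69(2), 2001.
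\bibitem{vovk2005} V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
\bibitem{zimmert2020} J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. In \emph{AISTATS}, 2020.
\end{thebibliography}

\appendix
\section{Deferred proofs from Section \ref{sec:scheme}}
\lemmeta*
\begin{proof}
An \emph{epoch} is a maximal interval of rounds that begin with the same value of $r$. A \emph{phase} is such an interval for $p$. An epoch ends with a correction or at time $T$, and a phase contains at most $16M$ epochs. Since $n_L\ge T$, the replays of teacher $L$ are empty, so phase $L$ has no corrections. Hence there are at most $16ML$ corrections.

Write $Q=Q_\kappa$. This function is nonincreasing and $Q(n_L)=0$. Let $k^*$ be the smallest $k$ with $Q(n_k)\le Mn_k$. We claim that
\begin{equation}\label{eq:kstar}
Mn_{k^*}\le Mn_0+2\min_{n\ge0}\{Mn+Q(n)\}.
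\end{equation}
This is clear if $k^*=0$. Otherwise let $n'=n_{k^*}/2$. For $n\ge n'$ we have $Mn\ge Mn'$, and for $n<n'$ we have $Q(n)\ge Q(n')>Mn'$. This proves the claim.

In the next three steps, fix a phase $p$ and condition on the history at its start. Denote its epochs by $[r_i,u_i]$. If the last epoch reaches time $T$ without a correction, draw $t'$ and move the teachers anyway, for the analysis only.

\emph{Errors of the teachers.}
For every $r$ from the start of the phase to $T$, every $t\in[r,T]$ and every $k$, consider the replay $(r,t,n_k)$ from the states held at the beginning of round $r$. We include it whether or not the algorithm runs it. Let $Z^*$ be the largest of the attached variables $Z$. By Jensen's inequality,
\[
\E[Z^*]\le\ln\big(3T^2(L+1)\big)=O(\log T).
\]
Replays with $t=r-1$ are empty, and for them we take $Z=0$.

Let $W_k$ be the sum over all epochs of $\Err$ in the two replays $(r_i,u_i,n_k)$ and $(r_i,u_i-1,n_k)$ of teacher $k$. Both errors are determined before $t'$ is drawn. Thus $\E[W_k]$ is twice the expected total error of the replays that are kept. Along the kept replays, the potential in (A2) telescopes. They come from at most $16M$ disjoint intervals, so their $\kappa$ terms sum to at most $16Q(n_k)$. For $k\ge k^*$ we conclude that
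\begin{equation}\label{eq:W}
\E[W_k]\le2c_0\big(\gamma M+16Q(n_k)+16\gamma M\,\E[Z^*]\big)\le c_1Mn_{k^*}.
\end{equation}
Here we used $\gamma\ln T\le n_0$, and $c_1$ is an absolute constant that does not depend on $\theta$.

\emph{Probability of a restart.}
Let $p\ge k^*$. Given that a correction is drawn from a particular replay of teacher $k$, the expectation of its ratio $\err/\dis$ is at most $\Err/\Dis\le\Err/(\theta n_k)$. By Eq.~\eqref{eq:W}, the expected sum of the ratios in the phase is at most
\[
\sum_{k\ge p}\frac{\E[W_k]}{\theta n_k}\le\frac{2c_1M}{\theta}.
\]
If the phase reaches $16M$ corrections, this sum is at least $M/c_0$ by (A1). Fix $\theta\ge8c_0c_1$. Markov's inequality shows that the phase ends in a restart with probability at most $1/4$.

\emph{Cost of a phase.}
Now let $p$ be arbitrary and put $k=\max\{p,k^*\}$. In epoch $i$, the replay $(r_i,u_i-1,n_k)$ is empty or did not trigger a correction. It therefore has $\Dis\le\theta n_k$. This replay covers the whole epoch, except for its last $n_k+1$ rounds and the rounds of $[r_i,u_i-1]$ whose observation is missing at time $u_i-1$. There are at most $16P$ rounds of the second kind in the phase. The student is fixed during an epoch, so (A3) bounds the cost of the phase by
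\[
16M(n_k+1)+16P+c_0\big(16M\theta n_k+W_k+16M\gamma Z^*\big).
\]
By Eq.~\eqref{eq:W}, the expectation of this quantity is $O(Mn_k+P)$.

\emph{Summing over phases.}
A phase $p>k^*$ is reached with probability at most $4^{-(p-k^*)}$, and $n_p=2^{p-k^*}n_{k^*}$. The total expected cost is therefore $O\big((k^*+1)(Mn_{k^*}+P)\big)$. Since $k^*\le L$, Eq.~\eqref{eq:kstar} completes the proof.
\end{proof}

\lemlayers*
\begin{proof}
Fix a round $t$ and an optimal action $a^*$. The gap of $a$ is $f^*(x_t,a)-f^*(x_t,a^*)$. We claim that if copies $1,\dots,j-1$ make no mistake, then $a^*\in A_{t,j}$ and every action in $A_{t,j}$ has gap at most $32\delta_j$. This is trivial for $j=1$. Suppose it holds for $j$ and copy $j$ makes no mistake. Then $g_{t,j}(a^*)\le g_{t,j}(a)+8\delta_j$ for every $a\in A_{t,j}$, so $a^*\in A_{t,j+1}$. Every $a\in A_{t,j+1}$ satisfies
\[
f^*(x_t,a)\le g_{t,j}(a)+4\delta_j\le g_{t,j}(a^*)+12\delta_j\le f^*(x_t,a^*)+32\delta_{j+1},
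\]
which proves the claim.

Let $j_t$ be the copy for which the round is sampled, and let $i_t$ be the first copy that makes a mistake. Set either index to $J+1$ if there is no such copy. The sets are nested, so the played action lies in $A_{t,\min\{i_t,j_t\}}$. Its gap is thus at most $32\delta_{j_t}+32\delta_{i_t}\one[i_t\le J]$. Finally,
\[
\E[\delta_{j_t}]\le\sum_{j=1}^JKq_j\delta_j+\delta_{J+1}\le(J+2)\zeta.
\]
Summing over the rounds gives the result.
\end{proof}

\section{Deferred proofs from Section \ref{sec:oracle}}
\subsection{Duels}
\lemduel*
\begin{proof}
Consider any duel, with center $w$ and width $\Delta\in[1/(2N),1/2]$. By the stopping rule, its length $m$ satisfies
\begin{equation}\label{eq:stop}
\Delta|s_m|\le\frac14+\Delta\le\frac34,\qquad m\Delta^2\le\frac14+\Delta^2\le\frac12.
\end{equation}
In particular, $m\le2N^2$. Let $B(f)=\sum_{i=1}^m\big((\hat y_i-y_i)^2-(f-y_i)^2\big)$ and $p_i=\hat y_i-w$. For any real $b$,
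\begin{equation}\label{eq:B}
B(w+b)=\sum_ip_i^2-2\sum_ip_i\sigma_i+2bs_m-mb^2.
\end{equation}
Eq.~\eqref{eq:duel} ensures $p_i\sigma_i\le2\Delta^2s_{i-1}\sigma_i$. Since $2\sum_is_{i-1}\sigma_i=s_m^2-m$, we obtain $-2\sum_ip_i\sigma_i\ge2\Delta^2(m-s_m^2)$. The loser $v=w+b$ has $|b|=\Delta$ and $bs_m=\Delta|s_m|$. Therefore
\[
B(v)\ge m\Delta^2+2\Delta|s_m|\big(1-\Delta|s_m|\big)\ge\frac14.
\]
For the last step, both terms are nonnegative by Eq.~\eqref{eq:stop}. Moreover, either the first is at least $1/4$, or $\Delta|s_m|\in[1/4,3/4]$ and the second is at least $3/8$.

Now let $u=|f-v|/\Delta$. By Eq.~\eqref{eq:stop}, $|s_m-mb|\le5/(4\Delta)$. Eq.~\eqref{eq:B} then gives
\begin{equation}\label{eq:robust}
B(f)=B(v)+2(f-v)(s_m-mb)-m(f-v)^2\ge\frac14-\frac52u-\frac12u^2\ge\frac18-13u^2,
\end{equation}
where we used $\frac52u\le\frac18+\frac{25}2u^2$.

Finally, one of $h$ and $g(a)$ loses the duel between them. Since $g(a)$ minimizes $\Delta(\cdot)$,
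\[
\Delta(h)=\max\{\Delta(h),\Delta(g(a))\}\ge\frac{|h-g(a)|}2>0.
\]
Apply Eq.~\eqref{eq:robust} to a widest duel lost by $h$.
\end{proof}

\subsection{Admissibility}
\lemoraclepair*
\begin{proof}
\emph{(A1).} After $16M$ corrections, the student's history has length at most $32MN^2\le T$. Apply Eq.~\eqref{eq:oracle} to this history, and apply Lemma \ref{lem:duel} to each correction with $f=f^*(x,a)$. We get $M\ge2M-52\sum\err/\dis$, so the ratios sum to at least $M/52$.

\emph{(A2).} For a sampled round $\tau$ of the replay, let $f=f^*(x_\tau,a_\tau)$, let $y$ be the observation, and let $\hat y$ be the clipped prediction of the oracle. Put
\[
e_\tau=\hat y-f,\qquad X_\tau=(\hat y-y)^2-(f-y)^2=e_\tau^2-2e_\tau(y-f).
\]
On unsampled rounds put $e_\tau=X_\tau=0$. Define $\Phi$ as the sum of $4\gamma X_\tau+\gamma/(2N^2)$ over all sampled items the teacher has read. Clipping does not increase the loss on labels in $[0,1]$, and $T/N^2\le128M$. Thus Eq.~\eqref{eq:oracle} gives $\Phi\le68\gamma M$.

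Fix $(r,t,n)$. The set $S=S(r,t,n)$ is deterministic. The state in which the teacher reads $z_\tau$ is determined by $\mathcal H_{\tau-1}$, since that history contains all versions of the earlier losses. Given the sampled action $a$, the observation lies in $[0,1]$ and has mean $f+b$, where $b=b^{(t)}_{\tau,a}\in[-1,1]$. By Hoeffding's lemma,
\[
\E_\tau\left[e^{e_\tau^2/4-X_\tau/2}\,\middle|\,a\right]
=\E_\tau\left[e^{e_\tau(y-f)-e_\tau^2/4}\,\middle|\,a\right]
\le e^{e_\tau b-e_\tau^2/8}\le e^{2b^2}\le1+7b^2.
\]
Averaging over the sampling gives $\E_\tau[e^{e_\tau^2/4-X_\tau/2}]\le e^{7\kappa_\tau^{(t)}/\gamma}$. By the tower rule,
\[
Z_1\triangleq\sum_{\tau\in S}\Big(\frac{e_\tau^2}4-\frac{X_\tau}2-\frac{7\kappa_\tau^{(t)}}\gamma\Big)
\]
satisfies $\E[e^{Z_1}\mid\mathcal H_{r-1}]\le1$. Rounding moves a prediction by at most $1/(2N)$, so a sampled round has $\err\le2\gamma e_\tau^2+\gamma/(2N^2)$. Summing, we obtain
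\[
\Err\le\Phi_{\rm end}-\Phi_{\rm start}+56\sum_{\tau\in S}\kappa_\tau^{(t)}+8\gamma Z_1.
\]

\emph{(A3).} Let $g_\tau$ be the prediction of the replay's fixed student. Let $V_\tau=(g_\tau(a_\tau)-f^*(x_\tau,a_\tau))^2$ on sampled rounds, and $V_\tau=0$ otherwise. Then $V_\tau\in[0,1]$ and $\E_\tau[V_\tau]=\rho_\tau(g_\tau)$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the variable $Z_2\triangleq\sum_{\tau\in S}(\rho_\tau(g_\tau)/2-V_\tau)$ satisfies $\E[e^{Z_2}\mid\mathcal H_{r-1}]\le1$. Also $\gamma V_\tau\le2\dis+2\err$. Hence
\[
\Cost\le\gamma\sum_{\tau\in S}\rho_\tau(g_\tau)\le4\Dis+4\Err+2\gamma Z_2.
\]
All three conditions hold with $Z=\max\{0,Z_1,Z_2\}$ and $c_0=68$.
\end{proof}

\subsection{Accuracy terms}
\lemterms*
\begin{proof}
(a) If $\lambda=0$, the profile vanishes and the claim is trivial. Otherwise let $m=\lfloor T/M\rfloor$, so that $T\le2Mm$. Taking $M$ intervals of length $m$ shows $\Gamma\ge M\lambda$. Monotonicity gives
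\begin{equation}\label{eq:profile}
\min\{1,\eps(i)\}\le\frac\lambda{\min\{i+1,m\}}\qquad\text{for all }i\ge0.
\end{equation}
In the definition of $\Gamma$, ages below $m$ contribute at most $M\lambda$, and the other ages contribute at most $T\lambda/m\le2M\lambda$.

To bound $\Gamma_2$, fix $\delta\in(0,1]$ and let $n=\lfloor\lambda/\delta\rfloor$. If $n\ge m$, then $\delta T\le2\delta Mm\le2M\lambda$. Otherwise $m\ge n+1>\lambda/\delta\ge\lambda$. For $i\ge n$, the right side of Eq.~\eqref{eq:profile} is then less than one, so it bounds $\eps(i)$ itself. Thus
\[
Q_{\eps^2}(n)\le M\sum_{i\ge n}\frac{\lambda^2}{(i+1)^2}+\frac{T\lambda^2}{m^2}\le\frac{4M\lambda^2}{n+1}\le4M\lambda\delta,
\]
and $\delta Mn+Q_{\eps^2}(n)/\delta\le5M\lambda$.

(b) If $t-\tau\ge n$, monotonicity gives $(n+1)(\eps_\tau^{(t)})^2\le\sum_{t'=\tau}^T(\eps_\tau^{(t')})^2$. Hence $Q_{\eps^2}(n)\le\Lambda_2/(n+1)$. Take $n=\lfloor\sqrt{\Lambda_2/M}/\delta\rfloor$.

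(c) We have $Q_{\eps^2}(0)\le\sum_\tau e_\tau^2$, and $\min\{\delta T,Q_{\eps^2}(0)/\delta\}\le\sqrt{TQ_{\eps^2}(0)}$.

(d) Suppose $p_I$ rounds of an interval $I$ are missing at time $\max I$. The $i$-th most recent of them has delay at least $i$. Thus $p_I\le d_{\max}$, and their delays sum to at least $p_I^2/2$. Sum over at most $M$ disjoint intervals, using the Cauchy--Schwarz inequality for the second bound.
\end{proof}

\section{Deferred proofs from Section \ref{sec:finite}}
\lemfinitepair*
\begin{proof}
\emph{(A1).} Suppose the functions within distance $\delta$ of $h$, in the norm $\|\cdot\|_A$ at $x$, have more than half of the student's weight. They are all within $2\delta$ of any one of them. By the choice of $g$, the functions within $2\delta$ of $g$ then also have more than half of the weight. The two sets intersect, so $\|g-h\|_A\le3\delta$.

A correction with $\dis=1$ therefore multiplies the total weight by at most $3/4$. It halves the weight of $f^*$ exactly when $\err=1$. After $16M$ such corrections, $2^{-\sum\err}\le2^M(3/4)^{16M}\le2^{-M}$, which gives $\sum\err\ge M$.

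\emph{(A2).} Let $\Phi=6\gamma\ln w_{f^*}$. Since $w_{f^*}\le|\F|$, we have $\Phi\le6\gamma M$. Consider a round $\tau$ of the replay and write $\beta=\beta_{f^*}$ and $f=f^*(x_\tau)$, restricted to $A=A_\tau$. The function $\phi_{f^*}$ is $1$-Lipschitz in the maximum norm, so $\|\beta\|_1\le1$. It vanishes at $f+\delta\,\mathrm{sign}(\beta)$, so the subgradient inequality gives
\[
\langle\beta,h-f\rangle\ge\phi_{f^*}(h)+\delta\|\beta\|_1.
\]
The left side is at most $\|\beta\|_1\|h-f\|_A$. If $\|h-f\|_A>\delta$, this forces $\|\beta\|_1=1$. Hence $\|\beta\|_1\ge\err_\tau$ in all cases.

Let $1+X_\tau$ be the factor that multiplies $w_{f^*}$, with $X_\tau=0$ on unsampled rounds. As in the proof of Lemma \ref{lem:oracle-pair}, the teacher's state is determined by $\mathcal H_{\tau-1}$. Thus $h$ and $\beta$ are fixed under $\E_\tau$. Each action of $A$ is sampled with probability $q$, and $\|b_\tau^{(t)}\|_\infty\le\delta\kappa_\tau^{(t)}$. Therefore
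\[
\E_\tau[X_\tau]=\frac{q\delta}4\big\langle\beta,h-f-b_\tau^{(t)}\big\rangle\ge\frac{\|\beta\|_1-\kappa_\tau^{(t)}}{4\gamma},
\qquad
\E_\tau[X_\tau^2]\le\frac{\|\beta\|_1}{16\gamma}.
\]
Since $|X_\tau|\le1/4$, we have $(1+X_\tau)^{-1}\le1-X_\tau+\frac43X_\tau^2$. It follows that
\[
\E_\tau\big[(1+X_\tau)^{-1}\big]\le\exp\Big(-\frac{\err_\tau}{6\gamma}+\frac{\kappa_\tau^{(t)}}{4\gamma}\Big).
\]
With $S=S(r,t,n)$, the variable
\[
Z_1\triangleq\sum_{\tau\in S}\Big(\frac{\err_\tau}{6\gamma}-\frac{\kappa_\tau^{(t)}}{4\gamma}-\ln(1+X_\tau)\Big)
\]
thus satisfies $\E[e^{Z_1}\mid\mathcal H_{r-1}]\le1$. Rearranging gives $\Err=\Phi_{\rm end}-\Phi_{\rm start}+\frac32\sum_{\tau\in S}\kappa_\tau^{(t)}+6\gamma Z_1$. Take $Z=\max\{0,Z_1\}$.

\emph{(A3).} By the triangle inequality, $c(g)\le\dis+\err$ in every round.
\end{proof}

\section{Deferred proofs from Section \ref{sec:lower}}
\subsection{Arbitrary agents}
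We use the following result of \citep[Theorem 5.1 and its proof]{auer2002}.
\begin{fact}\label{fact:mab}
For $K\ge2$ and $n\ge1$ there is $\Delta\in(0,1/2)$ with the following property. Let one uniformly random action have Bernoulli losses with mean $1/2-\Delta$, and let the others have mean $1/2$. Then every bandit algorithm has expected regret $\Omega(\min\{n,\sqrt{Kn}\})$ against that action over $n$ rounds.
\end{fact}

\thmlower*
\begin{proof}
It suffices to construct a class for each of the three terms, and then use the class of the largest term.

For the first term, let $m=\min\{T,\lfloor M/\log_2K\rfloor\}$. Show each of $m$ contexts for $\lfloor T/m\rfloor$ rounds, with an independent instance of Fact \ref{fact:mab} and exact observations. Remaining rounds use an extra context with zero loss. The class has $K^m\le2^M$ members. An agent without delays can simulate delays, so the fact applies to each context. Summing gives the first term.

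For the other terms, let $x_\tau=\tau$, and let $I_1,\dots,I_m$ with $m\le M$ attain the maximum in Eq.~\eqref{eq:Q}. Given numbers $\eta_\tau\in[0,1]$, define for each $v\in\{1,2\}^m$
\[
f_v(\tau,a)=\eta_\tau\one[a\ne v_i]\quad\text{for }\tau\in I_i,
\]
and $f_v=0$ outside the intervals. Draw $v$ uniformly and let $\ell_\tau=f_v(\tau)$.

For $P$, take $\eta_\tau=\one[\tau+d_\tau>\max I_i]$ and exact observations. For $\Gamma$, take $\eta_\tau=\min\{1,\eps_\tau^{(\max I_i)}\}$. In this case let $\ell_\tau^{(t)}=(\eta_\tau,\dots,\eta_\tau)$ for $t\le\max I_i$, and $\ell_\tau^{(t)}=\ell_\tau$ afterwards. Until time $\max I_i$, the bias is $\eta_\tau$ in one coordinate and zero elsewhere. By monotonicity, it obeys the array in both norms.

In both cases, the observations up to time $\max I_i$ do not depend on $v_i$. Every round $\tau\in I_i$ therefore has expected regret at least $\eta_\tau/2$. The totals are $P/2$ and $\Gamma/2$.
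\end{proof}

\subsection{Reductions}
\lemhiding*
\begin{proof}
Let $\phi=e^{\psi/2}/\E[e^{\psi/2}]$, and let $v$ be its variance. We must show $1+\sigma\E[\xi\phi]\le\sqrt{1+v}$. Since $\sqrt{1+v}-1\ge\min\{v,\sqrt v\}/3$, it suffices to prove
\[
|\E[\xi\phi]|\le\min\{v,\sqrt v\}/3.
\]
By symmetry, $\xi$ is orthogonal to $1$ and $s^2$, and by assumption it is orthogonal to $s$. Hence $\E[\xi]=\E[\xi\ln\phi]=0$.

Suppose $|\phi-1|\le1/2$ on the whole support. Then $v\le1$ and $0\le\phi-1-\ln\phi\le(\phi-1)^2$, so
\[
|\E[\xi\phi]|=|\E[\xi(\phi-1-\ln\phi)]|\le v/3.
\]
Otherwise $v\ge\nu_{\min}/4$, which implies $\E[\xi^2]\le\min\{v,1\}/9$. By the Cauchy--Schwarz inequality,
\[
|\E[\xi\phi]|=|\E[\xi(\phi-1)]|\le\sqrt{v\min\{v,1\}}/3=\min\{v,\sqrt v\}/3.\qedhere
\]
\end{proof}

\thmblackbox*
\begin{proof}
We construct a random instance with $x_\tau=\tau$ and $\F=\{f^*\}$. The reduction sees this class only through the oracle.

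\emph{One block.}
Let $\nu$ and $\xi$ satisfy the assumptions of Lemma \ref{lem:hiding}, with $\nu$ supported in $[-1,1]$. Fix a block of consecutive rounds and a set $\mathcal Z$ of context--action pairs in it. Independently for each $z\in\mathcal Z$, draw $s_z\sim\nu$ and then a sign $\sigma_z$ with conditional mean $\xi(s_z)$. Set $f^*(z)=(1+s_z)/2$, and let the observation at $z$ be $(1+\sigma_z)/2$ throughout the block. At pairs outside $\mathcal Z$, the loss and the observation are $1/2$. Given all the signs, the $s_z$ are independent, and $s_z$ has density $1+\sigma_z\xi$ with respect to $\nu$.

Let $\pi$ be the distribution of $f^*$. For a history, let $L_f$ be the total square loss of $f$. Let $\Or_0$ predict the mean of $f(x,a)$ under the distribution proportional to $\pi(f)e^{-L_f/8}$, and let $L_0$ be its total loss. This forecaster does not depend on the realized $f^*$. The function $u\mapsto e^{-u^2/8}$ is concave on $[-2,2]$. Applying Jensen's inequality at each example and multiplying gives $e^{-L_0/8}\ge\E_{f\sim\pi}[e^{-L_f/8}]$.

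For a fixed history, $-L_{f^*}/8$ is a constant plus $\sum_{z\in\mathcal Z}\psi_z(s_z)$, where each $\psi_z$ is a polynomial of degree at most two. Therefore
\[
e^{(L_0-L_{f^*})/16}\le\prod_{z\in\mathcal Z}\frac{e^{\psi_z(s_z)/2}}{\big(\E_{s\sim\nu}[e^{\psi_z(s)}]\big)^{1/2}}.
\]
By Lemma \ref{lem:hiding}, the right side has expectation at most one given the signs. Markov's inequality yields
\begin{equation}\label{eq:hide}
\Pr\big[L_0-L_{f^*}>M_0-4\ \big|\ (\sigma_z)_{z\in\mathcal Z}\big]\le\frac1{16UT}.
\end{equation}

The actual oracle $\Or$ answers as $\Or_0$ does, unless $L_0-L_{f^*}>M_0-4$ on some prefix of the given history. In that case it answers $f^*(x,a)$. One example adds at most $4$ to $L_0-L_{f^*}$, so $\Or$ has regret at most $M_0$ on every sequence.

Consider the \emph{ideal run}, in which the agent has the same internal randomness but uses $\Or_0$. Stop it at the last action of the block. Its actions and queries are functions of the signs and its internal randomness. We can thus apply Eq.~\eqref{eq:hide} to each of the at most $UT$ prefixes of its queries. With probability at least $15/16$, the two oracles agree on all these queries. The actual run then coincides with the ideal run.

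\emph{Part (a).}
Use a single block of $T$ rounds and $\mathcal Z=\{(\tau,2):\tau\in[T]\}$. Let $\alpha=C/(8T)$ and $\delta=\sqrt{\alpha/(80(1-\alpha))}$, and define
\[
\nu(\pm1)=\frac\alpha2,\quad\nu(\pm\delta)=\frac{1-\alpha}2,\qquad\xi(\pm1)=\mp\frac1{80},\quad\xi(\pm\delta)=\pm\delta.
\]
Then $|\xi|\le1/3$, $\E[s\xi]=0$, and $\E[\xi^2]=81\alpha/6400\le\alpha/72=\nu_{\min}/36$. When $|s_z|=\delta$, the observation has mean $f^*(z)$, and we let the true loss equal the observation. When $|s_z|=1$, the true loss is $f^*(z)$. Only the latter rounds are corrupted. By Markov's inequality, there are more than $C$ of them with probability at most $1/8$.

In the ideal run, the action of round $\tau$ is independent of $s_{(\tau,2)}$, so it is suboptimal with probability $1/2$. Let $Y$ be the number of suboptimal actions in the actual run. Then
\[
\E\big[Y\cdot\one[\text{at most $C$ of the $s_z$ are }\pm1]\big]\ge T\Big(\frac12-\frac1{16}-\frac18\Big)\ge\frac T4.
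\]
Hence some fixed $(s_z)$ with at most $C$ such rounds gives $\E[Y]\ge T/4$. Each suboptimal action has gap at least $\delta/2$, so $R(T)\ge\delta T/8=\Omega(\sqrt{CT})$.

\emph{Part (b).}
Let $\epsilon=\min\{\eps(n-1),1/(12\sqrt K)\}$, which we may assume is positive. Let $\Delta=\epsilon\sqrt K$ and $\alpha=1/(K+1)$, and define
\[
\nu(\pm\Delta)=\frac\alpha2,\quad\nu(\pm\epsilon)=\frac{1-\alpha}2,\qquad\xi(\pm\Delta)=\pm\Delta,\quad\xi(\pm\epsilon)=\mp\epsilon.
\]
Then $|\xi|\le1/12$, $\E[s\xi]=0$, and $\E[\xi^2]=2\alpha\Delta^2\le\alpha/72=\nu_{\min}/36$.

Use $m$ independent blocks of $n$ rounds, and in each let $\mathcal Z$ contain all pairs. The true losses equal $f^*$, and the observations of a block become exact after it ends. The bias in each coordinate is $|\xi(s_z)-s_z|/2\le\epsilon$, and it occurs only at ages up to $n-1$. It therefore obeys the profile. A query about a block is answered by that block's oracle, applied to the examples of the history that belong to the block. Outside the blocks, all losses, observations and answers are $1/2$. The combined oracle has regret at most $mM_0\le M$.

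Fix a block, and treat the data of all other blocks as part of the agent's internal randomness. Condition on this randomness and on the signs, which fixes the actions of the ideal run. In any round, the played action has $s\ne\Delta$ with probability at least $1-\frac{13}{24}\alpha\ge\frac45$. Independently, some other action has $s=\Delta$ with probability at least
\[
1-\exp\Big(-\frac{11(K-1)}{24(K+1)}\Big)\ge1-e^{-11/72}\ge\frac18.
\]
When both events occur, the played action has gap at least $(\Delta-\epsilon)/2\ge\Delta/7$. The expected regret of each round in the actual run is thus at least $(\frac1{10}-\frac1{16})\Delta/7$. Summing over the $mn$ rounds and fixing a worst choice of $(s_z)$ gives $R(T)=\Omega(mn\Delta)$, as claimed.
\end{proof}

\end{document}
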